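# Worst-case iteration count of Viterbi training for multilabel classification with time series predictors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Che, Zhu and Shen train a multilabel classifier for time series by starting from k-means and alternating Viterbi decoding with graphical lasso updates. We study how many iterations this takes, in exact arithmetic and with zero stopping tolerance, for $T$ observations in dimension $p$ and $S$ hidden states. For $S\ge74$, any penalty level, and $T$ at least a fixed power of $Sp$, we construct data that force $T^{\Omega(Sp^2)}$ iterations from the unique optimal k-means clustering. If also $\log T\le S^{1/4}$, the count is $T^{\Omega(Sp^2\log S)}$. We prove a matching upper bound $T^{O(Sp^2\log S)}$ for all data and starting points. The factor $\log S$ is a cost of temporal dependence, since it cannot occur for k-means or hard assignment in Gaussian mixtures. The results include scalar time series.**

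***Index Terms*—Graphical lasso, hidden Markov models, iteration complexity, lower bounds, Viterbi training.**

## I. Introduction

LONG recordings such as videos are often classified by dividing them into regimes and fitting one classifier per regime. Che, Zhu and Shen [1] do this with a Gaussian hidden Markov model, trained by a penalized version of Viterbi training, or segmental k-means [2]. Their case for scalability is that each iteration splits into small subproblems. They do not bound the number of iterations. In this article, we ask what the best such bound could be.

The closest results concern k-means. With $T$ points, $S$ clusters and dimension $p$, it stops within $T^{O(Sp)}$ iterations [3]. Har-Peled and Sadri [4] gave a linear lower bound on the line, and Arthur and Vassilvitskii [5] gave a superpolynomial one in high dimension. Vattani [6] obtained $2^{\Omega(S)}$ in the plane, with $T$ proportional to $S$. These bounds do not cover the algorithm of [1], which begins where k-means ends and then re-estimates covariances and transitions. We know of no published lower bound for it.

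A second line of work counts the paths that become optimal as parameters vary. For Viterbi decoding with a fixed number of states and a fixed finite alphabet, the count is polynomial in $T$ [7]. For graphs with $n$ vertices and one parameter, its worst case is $n^{\Theta(\log n)}$ [8]–[10]. Bounds for several parameters are due to Gajjar and Radhakrishnan [11] and to Chillara, Gajjar and Raja (see [12]). However, having many optimal paths does not make training slow. Each path must also produce the estimates that select the next one, and the first must come from k-means.

We construct data that meet both requirements. For $S\ge74$, $T$ at least a fixed power of $Sp$, and $\log T\le S^{1/4}$, the worst-case number of iterations to exact convergence is $T^{\Theta(Sp^2\log S)}$. Without the upper restriction on $T$, the exponent is determined within a factor $O(\log S)$. Our construction uses nested resets in the spirit of [6] and adapts the shifting of parallel paths in [9], [10]. The main new step shows that the complete algorithm, including its initialization, can simulate an iteration defined by an arbitrary layered graph.

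Section II specifies the algorithm and Section III states the bounds. Section IV presents the examples, and Section V discusses their scope. Proofs are in the Appendix.

## II. Methodology

### A. The cost function

Let $x_1,\dots,x_T\in\mathbb R^p$, and let $z\in\{1,\dots,S\}^T$ be a path of hidden states. The parameter $\psi$ consists of an initial law $\pi$, transition probabilities $p_{ss'}$, and Gaussian densities $\phi_s$ with means $\mu_s$ and precision matrices $\Omega_s$. The cost in [1, (4)] is a label loss plus

$$G(z,\psi)=-\log\pi_{z_1}-\sum_{t<T}\log p_{z_tz_{t+1}}-\sum_{t\le T}\log\phi_{z_t}(x_t)+\lambda\sum_s\sum_{i<j}|\Omega_{s,ij}|. \tag{1}$$

The decoding step [1, (5)] ignores the labels, so $G$ alone determines the sequence of paths. With constant labels, the fitted label loss is zero and $G$ is the whole cost.

### B. Computation

The *fit* $\hat\psi(z)$ minimizes (1) over $\psi$. It puts $\pi_{z_1}=1$ and uses the empirical transition frequencies and the sample means. Suppose state $s$ has $N_s$ observations with covariance $\hat\Sigma_s$, computed with divisor $N_s$. Then $\Omega_s\succ0$ is characterized by the graphical lasso condition [13]

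$$\Omega_s^{-1}=\hat\Sigma_s+(\lambda/N_s)Z. \tag{2}$$

Here $Z$ has zero diagonal and entries in $[-1,1]$, and $Z_{ij}=\operatorname{sign}\Omega_{s,ij}$ whenever $i\ne j$ and $\Omega_{s,ij}\ne0$. We say that the fit exists if every state occurs before time $T$ and (2) is solvable for every state. The latter holds when all $\hat\Sigma_s\succ0$. Write $G(z)=G(z,\hat\psi(z))$.

Algorithm 1 of [1] takes $z^{(0)}$ from k-means. It then lets $z^{(j+1)}$ be the *Viterbi path* minimizing $G(\cdot,\hat\psi(z^{(j)}))$. We break ties lexicographically from the end, as in the usual backtracking.

A *run of length $I$* is such a sequence $z^{(0)},\dots,z^{(I)}$ in which all fits exist and $G(z^{(j)})$ strictly decreases. This corresponds to zero stopping tolerance.

## III. Complexity theory

Our main result is the following lower bound.

*Theorem 1:* There are absolute constants $c,C_0>0$ with the following property. Let $S\ge74$, $p\ge1$, $\lambda\ge0$ and $T\ge(Sp)^{C_0}$. There are data $x_1,\dots,x_T\in\mathbb R^p$ with a unique optimal k-means partition into $S$ clusters, from which the algorithm has a run without ties whose length satisfies

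$$\log I\ \ge\ c\,Sp^2\,\log T\,\log\Big(2+\frac{\sqrt S}{\log T}\Big). \tag{3}$$

For the converse, we first count Viterbi paths. The proof combines Gusfield's halving [8] with a standard consequence of Helly's theorem [14, Sec. 8.1].

*Lemma 1:* Fix the data, the initial state and the transition matrix, and put $D=S(p+1)(p+2)/2$. As the Gaussian densities vary, at most $(6S^2)^{D\lceil\log_2T\rceil}$ Viterbi paths occur.

There can be $T^{\Theta(S^2)}$ empirical transition matrices. We show that a single run meets only $T^{O(Sp)}$ of them, which gives the upper bound.

*Theorem 2:* There is an absolute constant $C$ such that, for all $S,T\ge2$, $p\ge1$ and $\lambda\ge0$, every run from any initial path satisfies

$$\log I\le C\,Sp^2\log S\,\log T.$$

*Corollary 1:* If $S\ge74$ and $(Sp)^{C_0}\le T\le\exp(S^{1/4})$, the longest run from an optimal k-means partition has length $T^{\Theta(Sp^2\log S)}$.

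For comparison, k-means and hard assignment in a Gaussian mixture label each observation separately. They can produce at most $(TS)^D=T^{O(Sp^2)}$ assignments when $T\ge D$ (Appendix D). Thus, for large $S$ in the range of Corollary 1, one run of Viterbi training can visit more paths than either method can produce over all parameter values.

## IV. Worst-case examples

### A. Slow trellises

A *trellis* in $\mathbb R^d$ is a finite layered graph with edges between consecutive layers. Its *width* is the size of its largest layer. Each node carries a vector in $\mathbb R^d$, and nodes and edges carry real constants.

A *route* $P$ follows edges from the first layer to the last. Let $v(P)$ and $c(P)$ be its total vector and total constant. Its *score* at $\theta\in\mathbb R^d$ is

$$\langle\theta,v(P)\rangle+c(P).$$

An *orbit* is an infinite sequence of routes $P_0,P_1,\dots$ in which $P_{j+1}$ has maximal score at $v(P_j)$.

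The *height* of a vector is its last coordinate, and $h(P)$ denotes the height of $v(P)$. Routes of least and greatest height are *bottom* and *top* routes. For $N\ge1$, a trellis is *$N$-slow* if every orbit from a bottom route reaches a top route and needs at least $N$ steps to do so. We also keep a set of *marked* layers, which contains every node of nonzero height.

Two operations make a trellis slower. The first adds a coordinate.

*Lemma 2:* An $N$-slow trellis in $\mathbb R^d$ yields an $nN$-slow trellis in $\mathbb R^{d+1}$ for every integer $n\ge1$. It has the old layers, now unmarked, and $3n$ new marked layers of width at most three.

The second adds no coordinate, and is the source of the factor $\log S$.

*Lemma 3:* An $N$-slow trellis with $a$ marked layers of width at most $b$ yields a $kN$-slow trellis in the same space for every integer $k\ge1$. It has $3a+1$ marked layers of width at most $\max(b+k,3k)$. The number and widths of the unmarked layers are unchanged.

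*Proposition 1:* For integers $d,n,k\ge1$ and $m\ge0$, put $N=(nk^m)^d$. Some trellis in $\mathbb R^d$, of width at most $(m+3)k$ and with between $n+1$ and $4dn3^m$ layers, has distinct routes $P_0,\dots,P_N$ such that

$$P_{j+1}\text{ is the unique best route at }v(P_j),\qquad 0\le j<N. \tag{4}$$

### B. Realization by a time series

*Proposition 2:* There is an absolute constant $C_1\ge1$ with the following property. Let $w\ge4$ be a power of two, $S\ge4w^2+10$, and $d=(w^2-1)p(p+3)/2-1$. Suppose a trellis in $\mathbb R^d$, of width less than $w$ and with $L+1\ge3$ layers, has distinct routes satisfying (4). For all $\lambda\ge0$ and $T\ge(SpL)^{C_1}$, there are data with a unique optimal k-means partition from which the algorithm has a run of length $N$ without ties.

The main section of these data stores the trellis in small perturbations of sample means and covariances. A symmetry makes the transition estimates the same for all routes. A starter section and one outlying observation cause the first Viterbi step to begin the simulation.

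## V. Discussion

No bound polynomial in $(S,p,T)$ holds for the exact convergence of the algorithm of [1], even for scalar data with optimal initialization. Nor does any bound $f(S,p)\,T^{o(Sp^2)}$. All comparisons in our examples are strict, so the long runs persist on an open set of data.

These are worst-case results. The decreases in cost during the simulation are very small, and a fixed positive tolerance would stop it early. The construction also uses the zero entries of the unsmoothed transition estimate prescribed in [1]. For fixed $S$ and $p$ with $T\to\infty$, our upper and lower exponents still differ by a factor $O(\log S)$.

## Appendix

### A. Proofs of Lemmas 2 and 3 and Proposition 1

We concatenate two trellises by joining every last node of one to every first node of the other. Their routes are then chosen independently.

A *selector* is a trellis with one route for each vector in a list $(y_j)$. It can be a single layer. It can also have one layer per option and width three: use nodes "before", "here" and "after", with edges forcing exactly one visit to "here". Let $F_j(\theta)$ be the score of option $j$ minus that of option $j-1$. Its linear part is $\langle\theta,y_j-y_{j-1}\rangle$, and its constant term can be chosen freely.

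Let $\Pi$ be $N$-slow, with last unit vector $e$. Choose $\tau$ below the top height and above all other route heights. Let $\Pi_\epsilon$ be $\Pi$ with vectors multiplied by $\epsilon$ and constants by $\epsilon^2$, where $\epsilon>0$ is sufficiently small.

For $-1\le j\le3n-2$, write $j=3r(j)+\sigma(j)$ with $\sigma(j)\in\{-1,0,1\}$. In Lemma 3 we take $n=k$. Put $\kappa_j=-\epsilon\tau$ if $\sigma(j)=1$, and $\kappa_j=1/2$ otherwise.

Both constructions have routes $(i,P)$, with $P$ a route of $\Pi$, whose successors $(i',P')$ obey two rules.

- **(R1)** $P'$ is a best route of $\Pi$ at $v(P)+\sigma(i)e/\epsilon$.
- **(R2)** $i'=i$ if $i=3n-2$, or if $\sigma(i)=0$ and $P$ is not top. Otherwise $i'=i+1$.

For small $\epsilon$, (R1) makes $P'$ bottom when $\sigma(i)=-1$ and top when $\sigma(i)=1$. An orbit starting at index $-1$ therefore enters each index $3r$ with a bottom route. There it follows an orbit of $\Pi$ to a top route, and then moves on. It reaches index $3n-2$, and takes at least $nN$ steps to do so.

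*Proof of Lemma 2:* Let $e'$ be the new unit vector. Concatenate $\Pi_\epsilon$ with the width-three selector given by

$$y_j=3je'+\sigma(j)e,\qquad F_j(\theta)=\langle\theta-y_{j-1},y_j-y_{j-1}\rangle+\kappa_j.$$

The route $(i,P)$ has vector $\theta=y_i+\epsilon v(P)$. Dividing the score of $\Pi_\epsilon$ at $\theta$ by $\epsilon^2$ gives (R1).

Moreover, $|F_j(\theta)-9(i-j+1)|\le9/2+O(\epsilon)$. Hence $F_j>0$ for $j\le i$ and $F_j<0$ for $j\ge i+2$. The remaining difference $F_{i+1}$ equals $\epsilon(h(P)-\tau)$ if $\sigma(i)=0$, and $1/2+O(\epsilon)$ otherwise. This gives (R2).

The new bottom and top routes are those with indices $-1$ and $3n-2$, respectively. ∎

*Proof of Lemma 3:* Put $\beta=1/(4a)$. Consider a marked layer with nodes $u=1,\dots,b'$, whose vectors in $\Pi$ are $v_u$, of heights $h_u$. In $\Pi_\epsilon$, replace it by three layers of sizes $b'$, $b'+k-1$ and $b'$. Their nodes $u,u',u''$ carry the vectors

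$$\epsilon v_u-\beta ue,\qquad2\beta u'e,\qquad-\beta u''e.$$

The first layer keeps the incoming edges and node constants, and the third keeps the outgoing edges. For each *shift* $r\in\{0,\dots,k-1\}$, add the following edges.

- From $u$ in the first layer to $u+r$ in the second, with constant $-\frac32\beta r^2-3\epsilon rh_u$.
- From $u''+r$ in the second layer to $u''$ in the third, with constant $-\frac32\beta r^2$.

A passage with shifts $r,r'$ collects the vector $\epsilon v_u+\beta(r+r')e$.

Let $\theta=ie+\epsilon v(P)$, with height $t=i+\epsilon h(P)$. The score of a route in the modified trellis is

$$\frac\beta6\sum_{\text{its }2a\text{ shifts }r}\big(t^2-(t-3r)^2\big)+O(\epsilon).$$

Every shift of a best route therefore equals $r(i)$. Then $u''=u$ in every passage, so the route follows some route $P'$ of $\Pi$. Its vector is $\epsilon v(P')+\frac12r(i)e$. Up to a term independent of $P'$, its score is

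$$\epsilon\langle\theta-3r(i)e,v(P')\rangle+\epsilon^2c(P').$$

This gives (R1).

Put $\rho_{-1}=0$ and $\rho_j=r(j-1)$ for $j\ge0$. Append the marked one-layer selector given by

$$y_j=(j-\rho_j/2)e,\qquad F_j(\theta)=\langle y_j-y_{j-1},e\rangle\big(\langle\theta,e\rangle-j+1+\kappa_j\big).$$

The first factor is positive, so the selected index obeys (R2). In each case of (R2), $\rho_{i'}=r(i)$. Define $(i,P)$ as the route that follows $P$, has all shifts equal to $\rho_i$, and takes option $i$. Its vector is $ie+\epsilon v(P)$, and its successors have the required form.

The height of any route is $\beta$ times the sum of its shifts, plus the height of its option, plus $O(\epsilon)$. Thus the bottom routes are $(-1,P)$ with $P$ bottom, and the top routes are $(3k-2,P)$ with $P$ top. A top route is reached at most one step after the index $3k-2$. ∎

*Proof of Proposition 1:* In $\mathbb R$, take the width-three selector with options $y_j=j$ for $0\le j\le n$ and $F_j(\theta)=\theta-j+3/2$. It sends $i$ to $\min(i+1,n)$, so it is $n$-slow. Mark all its layers and apply Lemma 3 $m$ times. For each further coordinate, apply Lemma 2 once and Lemma 3 $m$ times.

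Each coordinate contributes at most $(3n+\frac12)3^m$ layers, of width at most $(m+3)k$. The result is $N$-slow. A small generic change of the node constants makes the best route unique at every $v(P)$ and creates no new best routes. The orbit from a bottom route is now deterministic, so it cannot repeat before it reaches a top route. ∎

### B. Proof of Proposition 2

Multiplying the data by $\alpha$ has the same effect on the paths as dividing $\lambda$ by $\alpha^2$. We may therefore assume $\lambda\le1/2$. Put $V=\mathbb Z_w^2$ and $\nu=w^2$. Below, "polynomial" means bounded by an absolute power of $SpL$.

**Step 1: Removing constants and missing edges.** Number the layers $0,\dots,L$, and label the nodes of each by distinct elements of $\mathbb Z_w$. Every route is then a sequence $Q\in\mathbb Z_w^{L+1}$. Move the node vectors and constants onto the edges, preserving route totals.

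For an edge $i\in V$ between layers $l-1$ and $l$, with vector $v$ and constant $c$, set

$$u_l(i)=\big(v,\ R+c/(LR)\big)\in\mathbb R^{d+1}.$$

Some pairs $i\in V$ are not edges, since the width is less than $w$. Give them the common vector that makes $\sum_iu_l(i)=0$. Put $u(Q)=\sum_lu_l(Q_{l-1},Q_l)$. For routes $P$ and $Q$, as $R\to\infty$,

$$\langle u(P),u(Q)\rangle=L^2R^2+c(P)+\langle v(P),v(Q)\rangle+c(Q)+O(R^{-2}).$$

If $Q$ is not a route, the inner product is at most $L(L-1)R^2+O(1)$. Fix $R$ so large that $u(P_0)\ne0$ and, for $j<N$,

$$P_{j+1}\text{ uniquely maximizes }\langle u(P_j),u(Q)\rangle\text{ over }Q\in\mathbb Z_w^{L+1}. \tag{5}$$

**Step 2: Working states.** Identify the set $V$ with the field of order $\nu$. Its affine group $\Gamma$ is generated by $\mathsf a:x\mapsto x+1$ and $\mathsf b:x\mapsto\omega x$, where $\omega$ is primitive. Exactly one element of $\Gamma$ maps a given ordered pair of distinct points to another such pair.

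The digraph on $\Gamma$ with arcs $\gamma\to\mathsf a\gamma$ and $\gamma\to\mathsf b\gamma$ has an Euler circuit from the identity. Let $W$ be its word. The product of $W$ is the identity. Each $\gamma\in\Gamma$ is the partial product before exactly one letter $\mathsf a$, which we index by $\gamma$.

There are five *types* $\mathsf h,\mathsf a,\mathsf b,\mathsf c,\mathsf r$. Type $\mathsf r$ has one *working state*, also written $\mathsf r$. Each other type $\mathsf t$ has working states $(i,\mathsf t)$, with *position* $i\in V$. The permitted transitions are the self-loops and

$$\begin{gathered}(i,\mathsf h)\to(i,\mathsf a),\ (i,\mathsf b),\ (i,\mathsf c),\ \mathsf r;\qquad\mathsf r\to(i,\mathsf h);\\(i,\mathsf a)\to(\mathsf ai,\mathsf h);\qquad(i,\mathsf b)\to(\mathsf bi,\mathsf h);\\((x,x'),\mathsf c)\to((x',x''),\mathsf h)\quad\text{for all }x,x',x''\in\mathbb Z_w.\end{gathered}$$

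A *round* is the word $W\mathsf cW\cdots\mathsf cW$, with $L$ copies of $W$, after inserting $\mathsf h$ between letters and at both ends. List $w^3$ rounds, indexed by $o\in\mathbb Z_w^3$, with $\mathsf r$ between them and at both ends. Each symbol lasts $2p$ time steps, called a *batch*. The total length is polynomial.

A *working path* follows these types by permitted transitions. It is constant on batches and leaves each $W$ at the position where it entered. Write its position on entering the $l$th $W$ of round $o$ as

$$(Q^o_{l-1}+o_{l-1},\ Q^o_l+o_l),$$

with subscripts of $o$ taken modulo 3. This identifies working paths with arbitrary families $(Q^o)$ of sequences. Let $z[Q]$ be the path with all $Q^o=Q$. We need two facts.

- **(F1)** In $z[Q]$, every permitted transition occurs, and its count depends only on the two types. Visit counts likewise depend only on the type. Indeed, as $o$ varies, the position at any place in a round is uniform on $V$, and the triple at any letter $\mathsf c$ is uniform on $\mathbb Z_w^3$.
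- **(F2)** Every working path spends $N_{\mathsf a}=2pLw^3(\nu-1)$ steps in each state of type $\mathsf a$. Indeed, a path entering $W$ at $i$ has position $\gamma i$ during the $\mathsf a$-batch indexed by $\gamma$.

**Step 3: The main section.** Each type has its own *region* of $\mathbb R^p$. We give coordinates relative to the origin of the region, and place the origins in Step 7. A batch with mean $\mu$ and covariance $\Sigma$ consists of the points $\mu\pm\sqrt p\,\Sigma^{1/2}e_j$, $1\le j\le p$.

Let $J$ be the all-ones matrix. The *standard batch* has mean zero and covariance

$$\Sigma_0=I_p+J+(\lambda/N_{\mathsf a})(J-I_p)\succeq\tfrac34I_p.$$

The matrix $\Omega_0=(I_p+J)^{-1}=I_p-J/(p+1)$ has negative off-diagonal entries. By (2), a state with $N_{\mathsf a}$ observations and covariance $\hat\Sigma$ near $\Sigma_0$ has

$$\Omega=(\Omega_0^{-1}+\hat\Sigma-\Sigma_0)^{-1}. \tag{6}$$

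Call $(\sum x,\sum xx^\top)$ the *statistic* of a collection of points. Equip pairs consisting of a vector and a symmetric matrix with the inner product

$$\langle(\xi,\Xi),(\xi',\Xi')\rangle=N_{\mathsf a}^{-1}\big(\xi^\top\Omega_0\xi'+\tfrac12\operatorname{tr}(\Omega_0\Xi\Omega_0\Xi')\big).$$

Let $\mathcal E$ be the space of families $(\zeta_s)_{s\in V}$ of such pairs with $\sum_s\zeta_s=0$, with the summed inner product. It has dimension $d+1$. Identify $\mathbb R^{d+1}$ with $\mathcal E$ by a linear isometry, chosen in Step 4.

For the $l$th $W$ of round $o$, put

$$U(i)=u_l\big(i-(o_{l-1},o_l)\big),\qquad\delta_\gamma=\nu^{-1}\sum_{i'\in V}U(i')_{\gamma i'},$$

where the subtraction is in $\mathbb Z_w^2$. The array $U(i)_s$ sums to zero in each index. Consequently,

$$\sum_{\gamma:\gamma i=s}\delta_\gamma=\nu^{-1}\Big((\nu-1)U(i)_s+\sum_{i'\ne i,\ s'\ne s}U(i')_{s'}\Big)=U(i)_s. \tag{7}$$

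The *main section* consists of standard batches, except that we add $\eta\delta_\gamma$ to the statistic of the $\mathsf a$-batch indexed by $\gamma$. For small $\eta>0$, such batches exist and have covariance at least $I_p/2$.

By (F2) and (7), a working path gives state $(s,\mathsf a)$ the statistic $(0,N_{\mathsf a}\Sigma_0)+\eta\zeta_s$, where $\zeta=\sum_ou(Q^o)$. Under any parameters, the log-likelihood of its $\mathsf a$-batches is therefore a path-independent term plus

$$\eta\sum_s\vartheta_s(\zeta_s),\qquad\vartheta_s(\xi,\Xi)=\mu_s^\top\Omega_s\xi-\tfrac12\operatorname{tr}(\Omega_s\Xi). \tag{8}$$

Suppose the working states other than $\mathsf r$ are fitted to the main section along $z[P_j]$. Suppose also that $\mathsf r$ has a positive self-loop probability and moves to all $\mathsf h$-states with equal positive probability. By (F1), all contributions other than (8) are the same for all working paths. Expanding (6) gives

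$$\vartheta_s=\vartheta_0+\eta w^3\langle u(P_j)_s,\cdot\rangle+O(\eta^2),$$

with $\vartheta_0$ independent of $s$. Since $\sum_s\zeta_s=0$, expression (8) equals

$$\eta^2w^3\sum_o\langle u(P_j),u(Q^o)\rangle+O(\eta^3).$$

By (5), for small $\eta$ and every $j<N$, the unique best working path is $z[P_{j+1}]$.

**Step 4: The starter section.** Number the working states of each type $k=1,2,\dots$. Let $\ell\ge\nu$ be a spacing, fixed in Step 6. By the intermediate value theorem, there is $\alpha_k\in(k,2k)$ with

$$(k^2\ell^2+2)/\alpha_k^2+\log\alpha_k^2=\ell^2. \tag{9}$$

The *starter batch* of state number $k$ has mean $k\ell e_1$ and covariance $\operatorname{diag}(\alpha_k^2,1,\dots,1)$. The *starter section* lists these batches along $z[P_0]$.

Suppose the working states other than $\mathsf r$ are fitted to this section along $z[P_0]$, with $\mathsf r$ as before. By (2), their diagonal covariances are reproduced exactly. Since $(\Sigma_0)_{11}=2$, equation (9) gives the standard batch the same likelihood in all working states of one type. Together with (F1), this shows that working paths on the main section again differ only through (8).

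The functionals $\vartheta_s$ are now distinct, so $\zeta\mapsto\sum_s\vartheta_s(\zeta_s)$ is nonzero on $\mathcal E$. It does not depend on the isometry. Choose the isometry so that this functional is a positive multiple of $\langle u(P_0),\cdot\rangle$. By (5), the unique best working path on the main section is then $z[P_1]$.

**Step 5: The whole series.** Add one *spare* state of each type, and write $\mathsf r'$ for the spare state of type $\mathsf r$. Add a state $O$ in its own region and two states $A,B$ that share another region. The remaining $S-4\nu-9\ge1$ states are padding states, each in its own region. The series consists of the following blocks:

$$\text{padding},\ O,\ \mathsf r,\ A,\ \mathsf r',\ O,\ \mathsf r',\ B,\ \mathsf r,\ O,\ \text{starter section},\ y,\ \text{main section}.$$

- Each padding state has a standard batch. The first is extended by points at its origin to make the total length $T$.
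- The blocks $O$ and $\mathsf r'$ are standard batches, and the blocks $\mathsf r$ are starter batches.
- Block $A$ has $M$ points, formed by repeating a batch with mean $0$ and covariance $I_p/M$. Here $M$ is a multiple of $2p$.
- Block $B$ is formed likewise, with mean $3e_1$ and covariance $\operatorname{diag}(100,1,\dots,1)/M$.
- The single observation $y=e_1$ lies in the region of $A$ and $B$.

Define paths that give each block before the starter section its named state and continue as follows.

| Path | Starter section | $y$ | Main section |
|---|---|---|---|
| $z^{(0)}$ | $z[P_0]$ | $A$ | spare states |
| $z^{(j)}$, $1\le j\le N$ | spare states | $B$ | $z[P_j]$ |

All their fits exist and have the same set of positive transitions. We show that $z^{(0)}$ is the optimal k-means partition and that these paths form a run.

**Step 6: The k-means partition.** The within-cluster sum of squares of $z^{(0)}$ has a polynomial bound $E$ that does not depend on $\ell$, $M$ or $T$. Set $\ell=\nu+4\sqrt E$.

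Regard clusters $A$ and $B$ as one group and every other cluster as its own group. Once the regions are far apart, points in different groups are at distance at least $2\sqrt E$. A cluster containing two such points costs at least $2E$. An optimal partition therefore keeps the $S-1$ groups separate.

Leaving $A\cup B$ undivided costs at least $9M/2$. For a sufficiently large polynomial $M$, this group must therefore receive two clusters, and each other group one. Some point of block $A$ is within $\sqrt{E/M}$ of its centroid, and the same holds for block $B$. Hence the two centroids are within $\sqrt{E/M}+10\sqrt{p/M}$ of $0$ and $3e_1$. An optimal partition assigns each point to a nearest centroid, so it is $z^{(0)}$.

**Step 7: The Viterbi steps.** Fix the fit of some $z^{(j)}$ with $j<N$. Call a path *local* if it has finite cost and assigns every observation to a state of its own region.

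There are no direct transitions between working and spare states, or between $A$ and $B$. A local path is thus entirely working or entirely spare on each section, and constant on each of the blocks $A$ and $B$. It crosses their region only as $\mathsf r\to A\to\mathsf r'$ or as $\mathsf r'\to B\to\mathsf r$.

Each working or spare state is fitted to a union of batches with covariances at least $I_p/2$. In (2), the added matrix has norm at most $\lambda p/N_s\le1/4$. The fitted covariance therefore has eigenvalues between $1/4$ and a polynomial bound. Transitions out of $A$ and $B$ cost $O(\log M)$ in total. Apart from the emissions in the region of $A$ and $B$, the costs of two local paths thus differ by at most $E'+O(\log M)$, where $E'$ is polynomial and independent of $M$.

The precision matrices of $A$ and $B$ are diagonal, with entries between $M/104$ and $M+1$. Their log-determinants differ by $O(p)$. Giving block $A$ or $B$ the other state adds $\Omega(M^2)-O(pM)$ to the cost. The quadratic cost of $y$ is at least $M/5$ in state $A$ and at most $(M+1)/50$ in state $B$.

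For a sufficiently large polynomial $M$, the best local path therefore keeps both blocks in their named states and assigns $y$ to $B$. This forces the starter section to be spare and the main section to be working. Step 4 for $j=0$, and Step 3 for $j\ge1$, identify this path uniquely as $z^{(j+1)}$.

Finally, with $\eta$ fixed, move the origins of the regions apart. The costs of local paths do not change, while all other finite costs tend to infinity. Each $z^{(j+1)}$ is then the unique Viterbi path. It differs from $z^{(j)}$, so

$$G(z^{(j+1)})\le G(z^{(j+1)},\hat\psi(z^{(j)}))<G(z^{(j)}).$$

The length of the series before extending the padding is polynomial, which determines $C_1$. ∎

### C. Proof of Theorem 1

Let $w$ be the largest power of two with $4w^2+10\le S$. Then $w\ge4$ and $w^2\ge S/17$. The dimension in Proposition 2 satisfies $Sp^2/40\le d\le Sp^2$. Put $C_0=6C_1$ and

$$n=\lfloor T^{1/(4C_1)}\rfloor,\qquad m=\lfloor\log_3n\rfloor,\qquad k=\Big\lfloor\frac{w-1}{m+3}\Big\rfloor.$$

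Both $\log n$ and $m$ are of order $\log T$. If $k=0$, then $\sqrt S/\log T$ is bounded, and we use $m=0$ and $k=1$ instead.

In either case, Proposition 1 gives a trellis of width less than $w$ with

$$SpL\le4S^2p^3n^2\le T^{1/C_1}.$$

Proposition 2 yields a run with $\log I=d(\log n+m\log k)$, which implies (3). ∎

### D. Proofs of Lemma 1 and Theorem 2

We first record a counting fact. *Let $f_1,\dots,f_M$, with $M\ge D$, map $\mathbb R^D$ to finite sets and have convex fibres. If any $D$ of them jointly take at most $K$ values, then all of them jointly take at most $\binom MDK$ values.*

To prove this, choose a finite set $X$ on which every joint value is attained. For a joint value $(y_i)$, let $H_i$ be the convex hull of $X\cap f_i^{-1}(y_i)$. Let $x$ be the lexicographically least point of $\bigcap_iH_i$. The points preceding $x$ form a convex set that misses this intersection. By Helly's theorem, this set already misses the intersection of some $D$ of the $H_i$. Those $D$ indices and their values determine $x$, and $x$ determines every $y_i=f_i(x)$.

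Applied to $T$ separate choices among $S$ quadratic scores, this fact gives the bound $(TS)^D$ quoted in Section III.

*Proof of Lemma 1:* The functions $\log\phi_s$ are quadratic polynomials with $D$ coefficients in total. Decoding finds a best path in a layered graph of width at most $S$, with edge scores affine in these coefficients. Add single-node layers at the end so that the graph has $2^{\lceil\log_2T\rceil}$ steps.

For two connected nodes $2^i$ steps apart, call the map from coefficients to their best connecting path a *level-$i$ map*. Its fibres are convex under our tie rule. Let $K_i$ be the largest number of joint values of $D$ level-$i$ maps, with repetition allowed. Then $K_0=1$.

A best path at level $i+1$ is determined by its middle node and at most $2S$ level-$i$ maps. The counting fact gives

$$K_{i+1}\le S^D\binom{2SD}{D}K_i\le(6S^2)^DK_i.$$

Iterating proves the lemma. ∎

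*Proof of Theorem 2:* The initial state never changes during a run. If the fitted transition matrix changes, some entry moves by at least $T^{-2}$. The resulting decrease in cost is at least the Kullback–Leibler divergence of the new row from the old one. By Pinsker's inequality, this is at least $2T^{-4}$.

We next confine the possible costs to a small set. Let $g(N,\Lambda)$ be the infimum of the emission cost plus penalty for a state with $N$ points and scatter matrix $\Lambda=\sum(x-\bar x)(x-\bar x)^\top$. It is increasing in $\Lambda$. Replacing $\Omega$ by $\Omega/\kappa$ shows that

$$g(N,\kappa\Lambda)\le g(N,\Lambda)+\tfrac12Np\log\kappa,\qquad\kappa\ge1.$$

Among the points of the state, choose a simplex of largest volume in their affine hull. Let $\Lambda'$ be the scatter matrix of its at most $p+1$ vertices. Every point has barycentric coordinates in $[-1,1]$, so the Cauchy–Schwarz inequality gives

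$$\Lambda'\preceq\Lambda\preceq T(p+1)\Lambda'.$$

There are at most $T^{p+2}$ possibilities for $(N,\Lambda')$ per state, and the fitted transition cost lies in $[0,T\log S]$. Hence all values $G(z)$ lie in at most $T^{S(p+2)}$ intervals, each of length

$$\Delta=\tfrac12Tp\log\big(T(p+1)\big)+T\log S.$$

The transition matrix therefore changes at most $T^{S(p+2)}(1+T^4\Delta)$ times. The paths in a run are distinct, so Lemma 1 gives

$$I\le\big(1+T^{S(p+2)}(1+T^4\Delta)\big)\,(6S^2)^{D\lceil\log_2T\rceil}.$$

Taking logarithms completes the proof. ∎
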